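# AC Optimal Power Flow: sharp error bounds for recovering voltages from a nearly tight Semidefinite relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oustry's MILP scheme for the AC Optimal Power Flow problem stops when the $2\times2$ principal minors of a partial positive semidefinite matrix are small on all pairs of a tree decomposition. We ask what this test certifies, and whether testing only the lines would suffice. Assume that the diagonal is positive and that the tested minors, once normalized, are at most $\varepsilon\le 1/2$. We study the largest error with which the best bus phases reproduce the arguments of the tested entries. If all pairs are tested, the worst case over all networks is exactly $\pi-3\arctan\sqrt{3-4\varepsilon}\sim\frac{\sqrt3}{2}\varepsilon$. If only the lines are tested, the worst case over networks of treewidth at most $\tau\ge2$ is $\Theta(\min\{1,\tau\sqrt\varepsilon\})$, and planar networks attain this order. Given the decomposition, both upper bounds are achieved in polynomial time. On a fixed network and for small $\varepsilon$, the line test has an error linear in $\varepsilon$, with a slope given by the Gromov hyperbolicity of the network up to absolute additive and multiplicative constants.

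**Keywords** ACOPF, Semidefinite Programming, matrix completion, treewidth, Gromov hyperbolicity.

## 1 Introduction

### 1.1 Motivation and related works

Convex relaxations of the AC Optimal Power Flow (ACOPF) problem replace each product of voltages $V_bV_a^*$ by a variable $W_{ba}$. Oustry [15, Theorem 2] proves that this substitution is exact if $W$ is positive semidefinite (PSD) on the cliques of a tree decomposition and
$$|W_{ba}|^2=W_{bb}W_{aa}\tag{$\star$}$$
for every pair of buses in a common clique. The Mixed-Integer Linear Programming (MILP) scheme of [15] branches on these pairs and stops when $(\star)$ holds within a tolerance. Its convergence proof uses compactness, so it does not say how well a voltage vector can reproduce $W$ at the stop. Small errors might add up along the cycles of a large network. Moreover, many of the pairs are not lines and appear in no physical constraint. One may ask what is gained by testing them.

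The closest earlier results fall into three groups.

- **Exact completion.** PSD completion on chordal graphs is due to Grone et al. [11]. Rank-one completion and its cycle condition are treated in [3]. Chen, Atamtürk and Oren [5] characterize rank one by $2\times2$ minors and branch on them. These statements concern zero tolerance. The approximate completions of [18] concern positive semidefiniteness, not rank one.
- **Stable recovery of phases.** Demanet and Jugnon [7] bound the Euclidean error of Semidefinite recovery by a constant times the square root of the total noise over the spectral gap. Related spectral bounds appear in [1, 8] and, for power networks, in [12]. Entrywise bounds are known for Gaussian noise on the complete graph [19]. These works assume data close to a true phase vector, or measure an aggregate error. Here the existence of a nearby phase vector is the question, and the error is measured on the worst line.
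- **Geometric tools.** The phase of a triangle is Bargmann's invariant [2]. Our planar examples use the lattice Chern number [9, 13]. Our main algorithm adapts McShane's Lipschitz extension [14]. Section 5 adapts the classical arguments on Rips complexes and isoperimetry in hyperbolic spaces [4, 10].

### 1.2 Contributions and organization of the paper

Let $W$ be PSD on the cliques, with positive diagonal, and let $\varepsilon\le1/2$ bound the relative violation of $(\star)$ on the tested pairs. To our knowledge, the following are the first sharp worst-line bounds for this recovery problem.

- If all pairs of the decomposition are tested, we find the exact worst-case angle error. It is linear in $\varepsilon$ and depends neither on the number of buses nor on the width (Theorem 3).
- For a decomposition of width $\tau$, and with no assumption on the minors, we compute phases whose error on each pair is at most $2\pi\tau$ times the square root of that pair's own relative violation (Theorem 4). This is our main result. It determines the worst case of the line test within an absolute factor (Theorem 5). For every planar network with a cycle, the factor $\tau$ has the right order when it equals the treewidth (Theorem 6).
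- For a fixed network and small $\varepsilon$, we relate the error of the line test to hyperbolicity (Theorem 7). On a minor-closed class containing a cycle, this error has order $\varepsilon$, $\sqrt\varepsilon$ or $1$ (Theorem 8).

Section 2 sets up the problem, and Sections 3–5 prove these results. Section 6 applies them to the scheme of [15]. Our lower bounds are worst cases over matrices; we do not claim that these matrices are optimal for a particular ACOPF instance.

### 1.3 Mathematical notation

The network $\mathcal N=(\mathcal B,\mathcal L)$ is a connected simple graph with $n\ge2$ buses and treewidth $\mathrm{tw}(\mathcal N)$. Lines are taken with both orientations. A tree decomposition has cliques $\mathcal B_k$ and width $\tau=\max_k|\mathcal B_k|-1$, and we set $\mathcal E=\bigcup_k\mathcal B_k\times\mathcal B_k$. The argument $\angle z$ lies in $(-\pi,\pi]$, with $\angle0=0$. The symbol $\equiv$ means equality modulo $2\pi$. For a quantity $u_{ba}$ on ordered pairs and a closed walk $C$, we write $u(C)$ for its sum along $C$. Running times count arithmetic, rounding and trigonometric operations.

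## 2 The voltage recovery problem

### 2.1 Defects and angle errors

▶ **Definition 1.** *A Hermitian partial matrix $W$ indexed by $\mathcal E$ is admissible if its diagonal is positive and its blocks $W_{\mathcal B_k,\mathcal B_k}$ are PSD. We set*
$$w_{ba}=\frac{W_{ba}}{\sqrt{W_{bb}W_{aa}}},\qquad d_{ba}=\sqrt{1-|w_{ba}|^2},$$
*and call $d_{ba}$ the defect. For $\theta\in\mathbb R^n$, the residual $e_{ba}\in(-\pi,\pi]$ is defined by $e_{ba}\equiv\theta_b-\theta_a-\angle w_{ba}$. The angle error on a set of pairs $\mathcal F$ is*
$$\eta_{\mathcal F}(W)=\min_\theta\max_{(b,a)\in\mathcal F}|e_{ba}|.$$

Thus $d_{ba}^2$ is the relative violation of $(\star)$. The vector $V_b=\sqrt{W_{bb}}\,e^{\mathbf i\theta_b}$ satisfies
$$|W_{ba}-V_bV_a^*|\le|V_b||V_a|\,(d_{ba}^2+|e_{ba}|).$$
Conversely, every $V$ with phases $\theta$ has $|W_{ba}-V_bV_a^*|\ge|W_{ba}|\sin\min\{|e_{ba}|,\pi/2\}$. The angle error therefore governs the mismatch in the line flows.

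By [11], the admissible matrices are exactly the restrictions to $\mathcal E$ of PSD matrices with positive diagonal. We may thus write $w_{ba}=x_a^{\mathsf H}x_b$ with unit vectors $x_b$. The worst case of the line test,
$$\bar\eta(\mathcal N,\varepsilon)=\sup\{\eta_{\mathcal L}(W): W\text{ admissible},\ d_{ba}^2\le\varepsilon\text{ on }\mathcal L\},$$
does not depend on the decomposition.

We use two standard facts. First, the buses can be ordered so that each bus lies in a common clique with all its earlier neighbours in $(\mathcal B,\mathcal E)$. To see this, root the tree and sort the buses by the depth of their highest clique. We call this a *tree order*. Second, a system $z_b-z_a\le\nu_{ba}$ is solvable if and only if $\nu(C)\ge0$ for every directed cycle $C$. Shortest paths give a solution, which is integral if $\nu$ is [6].

### 2.2 The flux of a triangle

We call $\Phi_{abc}=\angle(w_{ab}w_{bc}w_{ca})$ the flux. It is invariant under cyclic permutations and under multiplication of each $x_b$ by a phase. For $\varepsilon\in[0,1/2]$, let
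$$\sigma(\varepsilon)=\pi-3\arctan\sqrt{3-4\varepsilon}.$$
Its derivative $3/(2(1-\varepsilon)\sqrt{3-4\varepsilon})$ is increasing, $\sigma(0)=0$ and $\sigma(1/2)=\pi/4$. Hence $\frac{\sqrt3}2\varepsilon\le\sigma(\varepsilon)\le\frac\pi2\varepsilon$.

▶ **Proposition 2.** *For any buses $a,b,c$, the following statements hold.*

1. $d_{ac}\le d_{ab}+d_{bc}$.
2. *If $d_{ab},d_{bc}\le1/2$, then $w_{ca}\neq0$ and $|\Phi_{abc}|\le2d_{ab}d_{bc}$.*
3. *If the three squared defects are at most $\varepsilon\le1/2$, then $|\Phi_{abc}|\le\sigma(\varepsilon)$. Conversely, a Hermitian $3\times3$ matrix with unit diagonal, off-diagonal moduli $\sqrt{1-\varepsilon}$ and flux $\sigma(\varepsilon)$ is PSD.*

**Proof.** The first point follows from $d_{ab}=\|x_ax_a^{\mathsf H}-x_bx_b^{\mathsf H}\|_F/\sqrt2$.

For the second, choose phases so that $w_{ab},w_{bc}>0$. Decomposing $x_a$ and $x_c$ along $x_b$ gives $w_{ca}=w_{ab}w_{bc}+\zeta$ with $|\zeta|\le d_{ab}d_{bc}\le1/4$. As $w_{ab}w_{bc}\ge3/4$, we get $\mathsf{Re}(w_{ca})\ge1/2$ and $|\mathsf{Im}(w_{ca})|\le d_{ab}d_{bc}$.

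For the third, choose phases so that $w_{ab},w_{bc},w_{ca}$ all have argument $\Phi/3$, where $\Phi=\Phi_{abc}$. Evaluating the quadratic form at $(1,\xi,\xi^2)$, with $\xi=e^{\pm2\pi\mathbf i/3}$, gives
$$3-2\,(|w_{ab}|+|w_{bc}|+|w_{ca}|)\cos\frac{\pi-|\Phi|}3\ge0 .$$
So this cosine is at most $1/(2\sqrt{1-\varepsilon})$, which means $|\Phi|\le\sigma(\varepsilon)$. With the same choice of phases, the matrix in the converse is circulant. Its eigenvalues are $1+2\sqrt{1-\varepsilon}\cos((\sigma(\varepsilon)+2\pi j)/3)$, and the smallest is zero. ◀

Both algorithms below choose the phase of a bus $v$ after those of its earlier neighbours. Such a neighbour $a$ proposes the value $g_a=\theta_a-\angle w_{av}$. When the entries involved are nonzero,
$$e_{av}\equiv g_a-\theta_v,\qquad g_b-g_a\equiv e_{ba}+\Phi_{bav}.\tag{1}$$

## 3 Testing all pairs of the tree decomposition

▶ **Theorem 3.** *Let $\varepsilon\le1/2$. If $W$ is admissible and $d_{ba}^2\le\varepsilon$ on $\mathcal E$, then $\eta_{\mathcal E}(W)\le\sigma(\varepsilon)$. Given a tree order, phases achieving this bound are found in $O(|\mathcal E|)$ operations. For each $n\ge3$, there is such a matrix on a network of treewidth two, whose only pairs of distinct buses in $\mathcal E$ are its lines, with $\eta_{\mathcal L}(W)\ge(1-2/n)\,\sigma(\varepsilon)$.*

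**Proof.** Write $\sigma=\sigma(\varepsilon)\le\pi/4$. We follow a tree order and keep all residuals at most $\sigma$ in absolute value. A bus with no earlier neighbour gets phase zero. Otherwise, the earlier neighbours of $v$ lie in one clique with $v$. By (1) and Proposition 2, their proposals are pairwise within $2\sigma$ on the circle. Choose real representatives within $2\sigma$ of one of them. Two representatives differ by at most $4\sigma\le\pi$, so their difference is their distance on the circle. They therefore lie in an interval of length $2\sigma$, and we take its midpoint as $\theta_v$.

For the lower bound, join a bus $0$ to every bus of a path $1,\dots,n-1$, and take the triangles as cliques. Let $W$ have unit diagonal, with $W_{0j}=\sqrt{1-\varepsilon}$ and $W_{j,j+1}=\sqrt{1-\varepsilon}\,e^{\mathbf i\sigma}$. It is admissible by Proposition 2. For optimal phases, $e_{0j}+e_{j,j+1}+e_{j+1,0}$ is congruent to $-\sigma$ and has absolute value at most $3\sigma$. So it equals $-\sigma$. Summing over $j$, the $n$ residuals on the outer cycle add up to $-(n-2)\sigma$. ◀

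## 4 Testing the lines only

### 4.1 An algorithm with error proportional to the width

When only the lines are tested, the other defects can be large. The proposals $g_a$ may then wind around the circle. We must choose real representatives for them, and ensure that this remains possible at later buses. The key observation is that a long loop in a clique has enough slack to absorb one rounding per arc. Only short loops need an invariant.

▶ **Theorem 4.** *Let $W$ be admissible for a decomposition of width $\tau$. There exist phases such that*
$$|e_{ba}|\le2\pi\tau\,d_{ba}\qquad\text{for all }(b,a)\in\mathcal E.$$
*Given a tree order, they are found in $O(n\tau^3)$ operations.*

**Proof.** Let $K=2\pi\tau$ and $\omega(t)=Kt-t^2$. This function is increasing on $[0,1]$ and satisfies
$$\omega(t+t')+2tt'=\omega(t)+\omega(t').\tag{2}$$
For distinct buses $b,a$ in a common clique whose phases are assigned, let $u_{ba}$ be the largest real number such that
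$$u_{ba}\le\omega(d_{ba}),\qquad u_{ba}\equiv e_{ba}.$$
Then $u_{ba}>\omega(d_{ba})-2\pi$. A *loop* is a cyclic sequence of at least two distinct buses in a common clique. It is *short* if $d(C)<1$. We follow a tree order and maintain the invariant
$$u(C)>-\pi\quad\text{for every short loop $C$ of assigned buses.}\tag{3}$$

Let $v$ be the next bus, and let $S$ be the set of its earlier neighbours with $d_{av}\le1/2$. Then $|S|\le\tau$. By the triangle inequality, a short loop through $v$ on the buses treated so far lies in $S\cup\{v\}$. If $S$ is empty, we set $\theta_v=0$, and (3) persists.

Otherwise, put $\alpha_{ba}=\Phi_{bav}$ for $b,a\in S$. Proposition 2 shows that $\alpha$ is antisymmetric and that
$$|\alpha_{ba}|\le2d_{bv}d_{av}\le\tfrac12,\qquad|\alpha_{ba}|\le d_{ba}.\tag{4}$$
The second bound follows from the first if $d_{ba}>1/2$, and from $|\alpha_{ba}|\le2d_{ba}d_{av}$ otherwise.

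*Choice of representatives.* By (1), the numbers
$$\nu_{ba}=\frac{u_{ba}+\alpha_{ba}-g_b+g_a}{2\pi}$$
are integers. For a loop $C$ in $S$, we have $2\pi\nu(C)=u(C)+\alpha(C)$. If $C$ is short, (3) and (4) give $u(C)+\alpha(C)>-\pi-1$. If it is not, then, since it has at most $\tau$ arcs,
$$u(C)+\alpha(C)>(K-2)\,d(C)-2\pi\tau\ge-2 .$$
In both cases the integer $\nu(C)$ exceeds $-1$, so it is nonnegative. Hence there are integers $z_a$ with $z_b-z_a\le\nu_{ba}$. The representatives $f_a=g_a+2\pi z_a$ satisfy $f_b-f_a-\alpha_{ba}\le u_{ba}$. Exchanging $a$ and $b$, we obtain
$$|f_b-f_a-\alpha_{ba}|\le\omega(d_{ba}).\tag{5}$$

*Choice of the phase.* By (5), (4), the triangle inequality and (2),
$$|f_b-f_a|\le\omega(d_{bv}+d_{av})+2d_{bv}d_{av}=\omega(d_{bv})+\omega(d_{av}).$$
The intervals $[f_a-\omega(d_{av}),f_a+\omega(d_{av})]$, $a\in S$, meet pairwise. They have a common point $f_v$, and we set $\theta_v=f_v$.

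*Preservation of the invariant.* Put $\alpha_{av}=\alpha_{va}=0$. Then (5) holds on all of $S\cup\{v\}$, and $f_b-f_a-\alpha_{ba}\equiv e_{ba}$ there by (1). The maximality of $u_{ba}$ gives $u_{ba}\ge f_b-f_a-\alpha_{ba}$. A short loop through $v$ thus satisfies
$$u(C)\ge-\alpha(C)\ge-d(C)>-1,$$
which proves (3).

Finally, $|e_{av}|\le\omega(d_{av})\le Kd_{av}$ for $a\in S$. For the other earlier neighbours, $|e_{av}|\le\pi\le Kd_{av}$. Each step needs one Floyd–Warshall computation on at most $\tau$ nodes. ◀

The algorithms of Theorems 3 and 4 only use that the principal submatrices of order at most three inside the cliques are PSD. Their guarantees also hold for that weaker relaxation.

### 4.2 A matching planar obstruction

▶ **Theorem 5.** *For every integer $\tau\ge2$ and every $\varepsilon\in(0,1/2]$,*
$$0.3\min\{1,\tau\sqrt\varepsilon\}\le\sup_{\mathrm{tw}(\mathcal N)\le\tau}\bar\eta(\mathcal N,\varepsilon)\le2\pi\min\{1,\tau\sqrt\varepsilon\}.$$
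*The lower bound is witnessed by a planar network and a PSD matrix of rank two with unit diagonal.*

**Proof.** The upper bound follows from Theorem 4 and $|e_{ba}|\le\pi$.

For integers $k,m\ge2$ and $q\ge1$ with $kq\ge3$, define a planar network $\mathcal S(k,q,m)$ as follows. It has two poles and $m-1$ rings. Ring $p$, for $0<p<m$, is a cycle on the buses $(p,j)$, $j\in\mathbb Z/kq\mathbb Z$. For each multiple $j$ of $q$, a meridian path joins the north pole, $(1,j),\dots,(m-1,j)$ and the south pole.

Its treewidth is at most $k$. Indeed, for $q=1$, start from the clique formed by the north pole and ring 1. Move from ring $p$ to ring $p+1$ through the cliques
$$\{(p+1,1),\dots,(p+1,j)\}\cup\{(p,j),\dots,(p,k)\},\qquad j=1,\dots,k,$$
and end with the last ring and the south pole. The case $q>1$ is a subdivision of this graph, with double edges if $k=2$. Subdivision keeps the treewidth at most $\max\{k,2\}$.

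Let $\psi=2\pi/(kq)$ and $t_p=p\pi/(2m)$. Assign the vectors $(1,0)$ and $(0,1)$ to the north and south poles, and set
$$x_{(p,j)}=(\cos t_p,\ e^{\mathbf ij\psi}\sin t_p).$$
On meridian lines, $d=\sin(\pi/2m)$. On ring lines, $w_{(p,j+1),(p,j)}=\cos^2t_p+e^{\mathbf i\psi}\sin^2t_p$, so $d=\sin(2t_p)\sin(\psi/2)$. Hence all lines satisfy
$$d\le\max\{\pi/(2m),\ \pi/(kq)\}.\tag{6}$$
The argument $\gamma_p$ of this ring entry lies in $[0,\psi]$. Put $\gamma_0=0$ and $\gamma_m=\psi$.

Orient the faces consistently. Around each of the $k$ faces between levels $p$ and $p+1$, the arguments of $w$ add up to $q(\gamma_{p+1}-\gamma_p)$ modulo $2\pi$. This includes the faces at the south pole, whose two meridian lines contribute $q\psi$. Each of these numbers has absolute value at most $q\psi\le\pi$. Their sum over all faces is $kq\psi=2\pi$.

Suppose that some phases give $|e_{ba}|<\pi/(2q+2)$ on all lines. A face has at most $2q+2$ lines, so its residuals add up to less than $\pi$ in absolute value. Their sum is then exactly $-q(\gamma_{p+1}-\gamma_p)$. The total over all faces is $-2\pi$. But each line is traversed once in each direction, so the total is zero. This contradiction proves that
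$$\eta_{\mathcal L}(W)\ge\frac{\pi}{2q+2}.\tag{7}$$

Take $k=\tau$, $q=\lceil\pi/(\tau\sqrt\varepsilon)\rceil$ and $m=\lceil\pi/(2\sqrt\varepsilon)\rceil$. Then (6) gives $d^2\le\varepsilon$ on the lines, and (7) gives
$$\eta_{\mathcal L}(W)\ge\frac{\pi}{4+2\pi/(\tau\sqrt\varepsilon)}\ge0.3\min\{1,\tau\sqrt\varepsilon\}.$$
◀

For $\tau\ge\pi/\sqrt\varepsilon$ we have $q=1$. However small the tolerance, some planar network therefore carries a PSD matrix that passes the line test, although every voltage vector misses some line angle by at least $\pi/4$.

### 4.3 The role of treewidth for a given network

Let $K(\mathcal N)$ be the infimum of the constants $K$ such that every admissible $W$ has phases with $|e_{ba}|\le Kd_{ba}$ on all lines.

▶ **Theorem 6.** *The parameter $K$ does not increase when passing to a connected minor. It is bounded on a family of networks if and only if the treewidth is. There is an absolute constant $c>0$ such that every planar network with a cycle satisfies*
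$$c\,\mathrm{tw}(\mathcal N)\le K(\mathcal N)\le2\pi\,\mathrm{tw}(\mathcal N).$$

**Proof.** Theorem 4 gives the upper bound for all networks. Consider a minor and unit vectors on its buses. Copy each vector to the corresponding connected set of buses of $\mathcal N$, and give arbitrary unit vectors to the remaining buses. Inside each set, $w_{ba}=1$ and $d_{ba}=0$. Phases satisfying $|e_{ba}|\le Kd_{ba}$ are thus constant on each set modulo $2\pi$. They induce suitable phases on the minor.

For $k\ge3$, (6) and (7) give $K(\mathcal S(k,1,k))\ge k/4$. This network is a minor of the $3k\times3k$ grid. The poles come from the central $k\times k$ block and the outer boundary. The rings come from the $k-1$ concentric cycles in between, and the meridians from the $k$ columns above the block.

Graphs of unbounded treewidth contain arbitrarily large grid minors [16], which proves the second claim. A planar graph with no $g\times g$ grid minor has treewidth at most $6g-5$ [17], which proves the last claim for large treewidth. For small treewidth, a network with a cycle has a triangle minor. The triangle has $K>0$ by Theorem 3 with $n=3$. ◀

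## 5 Small tolerances on a fixed network

Let $D$ be the graph distance in $\mathcal N$, and let $[x,y]$ denote a shortest path. We measure hyperbolicity by the *slimness* $s$. It is the least integer such that, in every triangle of shortest paths, each bus of one side is within distance $s$ of a bus of the other two.

We use the classical four-point inequality [4, Chapter III.H] in the form
$$D(x,y)+D(o,z)\le\max\{D(o,x)+D(y,z),\ D(o,y)+D(x,z)\}+6s+1.\tag{8}$$
To check the constant, let $(x|y)=\frac12(D(o,x)+D(o,y)-D(x,y))$. The path $[x,y]$ contains two equal or adjacent buses, one within $s$ of $[o,x]$ and the other within $s$ of $[o,y]$. The triangle inequality then gives $(x|y)\le D(o,[x,y])\le(x|y)+2s+\frac12$. Slimness of the triangle $xyz$ yields $(x|y)\ge\min\{(x|z),(y|z)\}-3s-\frac12$, which is (8).

▶ **Theorem 7.** *If $\mathcal N$ has slimness $s$ and $0<\varepsilon\le(48s+8)^{-2}$, then*
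$$\frac{s}{60}\,\varepsilon\le\bar\eta(\mathcal N,\varepsilon)\le56(6s+1)\,\varepsilon .$$

**Proof.** *Upper bound.* Let $m=12s+2$, so that the additive term in (8) is $m/2$. Fix a PSD completion of $W$. Call two buses *close* if $D\le2m$. For close buses, $d\le2m\sqrt\varepsilon\le1/2$. For pairwise close buses,
$$\Phi_{vab}=\Phi_{pab}+\Phi_{vap}+\Phi_{vpb},\tag{9}$$
because the identity holds modulo $2\pi$ and each term has absolute value at most $1/2$.

We first construct antisymmetric real numbers $\lambda_{ba}\equiv\angle w_{ba}$ on close pairs such that
$$\lambda_{ab}+\lambda_{bc}+\lambda_{ca}=\Phi_{abc}\tag{10}$$
for pairwise close buses. Order the buses by distance from a root $o$. For $v\ne o$, let $p$ be the bus of $[v,o]$ at distance $\min\{m,D(v,o)\}$ from $v$. Every earlier bus $a$ close to $v$ is close to $p$. This is clear if $p=o$, and otherwise (8) gives $D(a,p)\le3m/2$. Set
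$$\lambda_{vp}=\angle w_{vp},\qquad\lambda_{va}=\lambda_{vp}+\lambda_{pa}-\Phi_{vpa}.$$
Then (10) for a triple $v,a,b$ follows from (10) for $p,a,b$ and from (9).

Next, we show that a closed walk $C$ with $\ell$ lines has $|\lambda(C)|\le28m\varepsilon\ell$. If $\ell\le4m$, its buses are pairwise close. We sum (10) over the triangles formed by one fixed bus of $C$ and each line of $C$. Proposition 2 gives $|\lambda(C)|\le4m\varepsilon\ell$.

If $\ell>4m$, let $v$ be a bus of $C$ farthest from $o$. Let $a$ and $b$ lie $m$ steps before and after it. By (8), $D(a,b)\le3m/2$. Replacing these $2m$ steps by $[a,b]$ shortens $C$ by at least $m/2$. It changes $\lambda(C)$ by the sum along a closed walk of at most $7m/2$ lines, hence by at most $14m^2\varepsilon$. The claim follows by induction on $\ell$.

The system $\theta_b-\theta_a\le\lambda_{ba}+28m\varepsilon$, over both orientations of the lines, thus has no negative cycle. Any solution has $|e_{ba}|\le28m\varepsilon=56(6s+1)\varepsilon$.

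*Lower bound.* Assume $s\ge1$. Take a triangle $xyz$ and a bus $p\in[x,y]$ at distance exactly $s$ from $U=[x,z]\cup[y,z]$. Let $a$ be the bus of $[x,p]$ at distance $\min\{2s,D(p,x)\}$ from $p$, and let $a'$ be a nearest bus of $U$. Define $b,b'$ likewise on $[p,y]$. The paths $[a,a']$ and $[b,b']$ have at most $s$ lines and stay at distance at least $s$ from $p$. Also, $a'$ and $b'$ are within $3s$ of $p$, so $[a',b']$ stays within $6s$ of $p$.

Let $P$ and $Q$ be the portions of sides leading from $a'$ and $b'$ to $z$. If $P$ contains a bus $a''$ at distance $8s$ from $p$, slimness of the triangle $a'b'z$ gives $b''\in Q$ within $s$ of $a''$. Otherwise, take $a''=b''=z$. Follow $P$ to $a''$, then $[a'',b'']$, then $Q$ back to $b'$. This walk has at most $11s+s+12s$ lines and stays at distance at least $s$ from $p$. We obtain a closed walk $C$ with at most $30s$ lines, which enters $\{D(p,\cdot)<s\}$ only along the segment from $a$ to $b$.

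For a bus $u$, let $f(u)$ be $D(a,u)-D(a,p)$ truncated to $[-s,s]$, and set
$$\phi_u=f(u)+\mathbf i\max\{0,\ s-D(p,u)\}.$$
Then $|\phi_u|\le s$, and $|\phi_u-\phi_{u'}|^2\le2$ on lines. Let $x_u$ be the normalization of $(1,t\phi_u)$, where $t^2=\varepsilon/2$. On lines, $d^2\le t^2|\phi_u-\phi_{u'}|^2\le\varepsilon$. Moreover, $\angle w_{uu'}$ is the argument of $1+t^2\phi_u\phi_{u'}^*$, whose real part lies in $[1/2,3/2]$.

Along $C$, this argument vanishes except on the $2s$ lines of $[a,b]$ nearest to $p$. On each of those, $\mathsf{Im}(\phi_u\phi_{u'}^*)=s$, so the argument lies in $[t^2s/2,\,2t^2s]$. The sum of the arguments along $C$ thus lies in $[\varepsilon s^2/2,\,2]$. The sum of the residuals is congruent to its opposite. Hence $30s\,\eta_{\mathcal L}(W)\ge\varepsilon s^2/2$. ◀

The restriction on $\varepsilon$ cannot be removed. The network $\mathcal S(k,1,k)$ has $s=O(k)$, but its error is at least $\pi/4$ for $\varepsilon=\pi^2/k^2$.

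▶ **Theorem 8.** *Let $\mathcal G$ be a minor-closed class of graphs containing a cycle. As $\varepsilon\to0$, the supremum of $\bar\eta(\mathcal N,\varepsilon)$ over the networks in $\mathcal G$ is*

- *$\Theta(\varepsilon)$ if the cycles in $\mathcal G$ have bounded length,*
- *$\Theta(\sqrt\varepsilon)$ if they do not, but $\mathcal G$ has bounded treewidth,*
- *$\Theta(1)$ if $\mathcal G$ has unbounded treewidth.*

**Proof.** A bus on one side of a triangle, but not on the other two, lies on a cycle that meets them. Bounded cycle length therefore implies bounded slimness, and Theorem 7 gives the first upper bound. The triangle belongs to $\mathcal G$, and Theorem 3 with $n=3$ gives the first lower bound.

In the second case, Theorem 4 gives the upper bound, and $\mathcal G$ contains every cycle. On the cycle with $n=\lceil\pi/\sqrt\varepsilon\rceil$ buses, take $x_j=(\cos(j\pi/n),\sin(j\pi/n))$ for $0\le j<n$. Every line has $d^2\le\varepsilon$. One line has argument $\pi$ and the others have argument zero, so $\eta_{\mathcal L}\ge\pi/n\ge\sqrt\varepsilon/2$.

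In the third case, $\mathcal G$ contains every planar graph [16], and Theorem 5 applies. ◀

## 6 Consequences for the iterative MILP scheme

### 6.1 What the stopping test certifies

The iterates of [15] satisfy the PSD constraints only within a tolerance $\rho$. This does not affect the linear rate.

▶ **Proposition 9.** *Let $W$ be a Hermitian partial matrix on $\mathcal E$ with $W_{bb}\ge\underline v^2>0$ and $W_{\mathcal B_k,\mathcal B_k}\succeq-\rho I$, where $\rho\ge0$. Assume that $\big||W_{ba}|^2-W_{bb}W_{aa}\big|\le\mu$ on $\mathcal E$, and that $\varepsilon=\mu/\underline v^4+2\rho/\underline v^2\le1/2$. Then there is $V\in\mathbb C^n$ with $|V_b|^2=W_{bb}$ and*
$$|W_{ba}-V_bV_a^*|\le3\varepsilon\,|V_b||V_a|\qquad\text{for all }(b,a)\in\mathcal E.$$

**Proof.** The matrix $W+\rho I$ is admissible and has the same off-diagonal arguments as $W$. Its squared defects are at most $1-(1-\mu/\underline v^4)(1-\rho/\underline v^2)^2\le\varepsilon$. Theorem 3 gives residuals at most $\pi\varepsilon/2$. The ratio $|W_{ba}|/\sqrt{W_{bb}W_{aa}}$ is within $\mu/\underline v^4\le\varepsilon$ of one. Adding both errors gives the result. ◀

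Replacing $W$ by $VV^{\mathsf H}$ leaves the voltage magnitudes unchanged, and the generation and its cost can be kept. The flow on a line changes by at most $3\varepsilon|V_b||V_a|$ times the modulus of its transfer admittance. For the tolerance $\mu=10^{-6}$ used in [15], with $\underline v=0.9$ and $\rho=0$, Theorem 3 bounds every angle error by $1.4\times10^{-6}$ radians, on every network.

### 6.2 Which angle intervals to partition

Consider an interval $[\underline v_b,\bar v_b]$ for each voltage magnitude. Consider also an angle interval with centre $\phi_{ba}$ and half-width $\delta$ for each pair in a set $\mathcal F\subset\mathcal E$. The Conic Programming relaxation of [15] introduces a real vector $L$ and a real symmetric partial matrix $R$. Besides the McCormick inequalities for $R_{ba}=L_bL_a$ and $|W_{ba}|\le R_{ba}$, it imposes
$$L_b^2\le R_{bb}=W_{bb}\le(\underline v_b+\bar v_b)L_b-\underline v_b\bar v_b,\qquad R_{\mathcal B_k,\mathcal B_k}\succeq L_{\mathcal B_k}L_{\mathcal B_k}^\top,\tag{11}$$
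$$\mathsf{Re}(e^{-\mathbf i\phi_{ba}}W_{ba})\ge R_{ba}\cos\delta\qquad\text{for }(b,a)\in\mathcal F.\tag{12}$$

▶ **Proposition 10.** *Assume that $\underline v_b\ge\underline v>0$, $\bar v_b-\underline v_b\le\Delta$ and $h^2=\delta^2+\Delta^2/\underline v^2\le1/2$. Let $W$ be admissible and satisfy these constraints with some $L,R$.*

- *If $\mathcal F=\mathcal E$, then $\eta_{\mathcal E}(W)\le\frac\pi2h^2$.*
- *If $\mathcal F=\mathcal L$, then $\eta_{\mathcal L}(W)\le2\pi\tau h$. For each $\tau\ge2$ and $0<\delta\le1/\sqrt2$, there is an example of width at most $\tau$, with $\Delta=0$, such that $\eta_{\mathcal L}(W)\ge0.3\min\{1,\tau\sin\delta\}$.*

**Proof.** By (11), $L_b\in[\underline v_b,\bar v_b]$ and $0\le W_{bb}-L_b^2\le\Delta^2/4$. Write $L_b=\sqrt{W_{bb}}\cos\gamma_b$ with $\gamma_b\in[0,\pi/2]$. Then $\sin\gamma_b\le\Delta/(2\underline v)<1/2$. The PSD constraint in (11) gives $R_{ba}\ge\sqrt{W_{bb}W_{aa}}\cos(\gamma_b+\gamma_a)$. By (12), $|w_{ba}|\ge\cos\delta\cos(\gamma_b+\gamma_a)$ on $\mathcal F$. Hence
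$$d_{ba}^2\le\sin^2\delta+\sin^2(\gamma_b+\gamma_a)\le h^2,$$
and Theorems 3 and 4 apply.

For the example, take the matrix of Theorem 5 with $\varepsilon=\sin^2\delta$. Set $\underline v_b=\bar v_b=L_b=R_{ba}=1$ and $\phi_{ba}=\angle W_{ba}$. Constraint (12) reads $|W_{ba}|\ge\cos\delta$, which holds on the lines. The other constraints are immediate. ◀

Partitioning all pairs of $\mathcal E$, as in [15], thus gives a second-order error with a universal constant. With the line intervals alone, the conic constraints give only a first-order error. The example concerns those constraints only: a separate consistency check on the angle intervals may discard it.

## 7 Conclusion and perspectives

The clique-based reformulation of the ACOPF problem is stable, with an explicit optimal constant that does not depend on the network. The pairs added by the tree decomposition are responsible for this stability. If only the lines are tested, the worst error is governed by hyperbolicity at small tolerances, and by treewidth when the number of buses is unrestricted.

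Our bounds control constraint violations. Converting them into a distance to an exactly feasible point requires a regularity assumption on the power flow equations, which we do not address. We have not determined the order of $K(\mathcal N)$ for every nonplanar network. It would also be useful to evaluate the algorithm of Theorem 4 on benchmark instances, as a way of starting a local solver from an inexact relaxation.
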